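# The Prescription and Smoothness of the Parameters of Best Linear $L_p$ Approximations

Claude

*Autonomous unpublished manuscript*

> Approximation on an interval is considered, by $n$ smooth functions which are linearly independent on every subinterval. It is proved that any $n-1$ of the parameters of the best $L_p$ approximation can be prescribed as arbitrary smooth functions of $p$ on a compact subinterval of $(1,\infty)$, the approximated function being smooth also. The number $n-1$ cannot be increased. For linear splines with five knots, the same construction gives a smooth function for which one parameter has no Hölder continuous derivative near any point of a given compact nowhere dense set of exponents $p>2$.

The Pólya algorithm follows the best $L_p$ approximations to a fixed function as $p$ increases, so it is natural to ask which curves their parameters can trace. Fletcher, Grant and Hebden [3] showed that the parameters are differentiable for $p\ge2$, by an argument which requires a nonsingular Hessian. The dependence on $p$ was taken up again in [2], and the monotonicity in $p$ of the best constant has been studied as a measure of skewness [6]. The dependence on the function, for fixed $p$, is treated in [4].

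This paper concerns the inverse problem, in which the curve is given and the function is to be found. The nearest earlier question appears to be Rivlin's problem of prescribing finitely many best uniform approximations of different degrees (see [1]). Here a continuum of best approximations is prescribed exactly. The solution is then used to show that, in the absence of Haar's condition, no modulus of continuity for the derivative can be added to the conclusion of [3], however large $p$ may be.

Let $f$ and the linearly independent functions $\phi_1,\dots,\phi_n$ be continuous on a compact interval $B$, and write $\boldsymbol\phi=(\phi_1,\dots,\phi_n)$ and $w_p(t)=|t|^{p-1}\operatorname{sgn}t$. For $p>1$ the vector $\mathbf a_p$ which minimizes $\|f-\mathbf a\cdot\boldsymbol\phi\|_p$ is the unique solution of

$$\boldsymbol\psi(\mathbf a,p)=\int_B w_p(f-\mathbf a\cdot\boldsymbol\phi)\,\boldsymbol\phi\,dx=0.\tag{1}$$

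Being unique and locally bounded, it is continuous in $p$. For $p>2$ the Hessian at the minimum is a positive multiple of

$$C(p)=\int_B|r_p|^{p-2}\boldsymbol\phi\boldsymbol\phi^{T}dx,\qquad r_p=f-\mathbf a_p\cdot\boldsymbol\phi.\tag{2}$$

For each integer $k\ge1$, $\boldsymbol\psi$ is of class $C^k$ when $p>k+1$. By the implicit function theorem, so is $\mathbf a_p$ wherever $C(p)$ is nonsingular.

Throughout, *smooth* means infinitely differentiable, and $I$ is a compact subinterval of $(1,\infty)$. The main theorem is as follows.

**THEOREM 1.** *Let $\phi_1,\dots,\phi_n$ be smooth, and linearly independent on every subinterval of $B$. Let $\boldsymbol\gamma:I\to R^n$ be smooth, and suppose that for some $x_0\in B$*

$$\boldsymbol\gamma'(p)\cdot\boldsymbol\phi(x_0)\ne0\qquad\text{for all }p\in I.\tag{3}$$

*Then there is a smooth function $f$ on $B$ such that $\mathbf a_p=\boldsymbol\gamma(p)$ for all $p\in I$.*

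**COROLLARY.** *For such a system, any $n-1$ of the parameters can be made equal on $I$ to arbitrarily given smooth functions of $p$, by a suitable choice of smooth $f$. This is false for all $n$ parameters, even if $f$ need only be continuous.*

Condition (3) holds locally for every smooth curve with nonzero velocity. The corollary shows, for example, that the slope of the best straight line approximation to a smooth function can be nowhere analytic on $I$, or can have any closed subset of $I$ as its set of zeros in $I$.

The second theorem describes where higher differentiability can fail.

**THEOREM 2.** (i) *For any continuous $f$ and linearly independent continuous $\phi_i$, there is an open dense subset of $(2,\infty)$ on which $\mathbf a_p$ is of class $C^k$ wherever $p>k+1$. This holds also when $B$ is a finite set.*

(ii) *Let $B=[-2,2]$ and $\phi_i(x)=\max(0,1-|x-i|)$, $i=-2,\dots,2$. Let $I\subset(2,\infty)$, let $K$ be a nonempty compact nowhere dense subset of the interior of $I$, and let $\omega$ be positive and nondecreasing on $(0,\infty)$ with $\omega(0+)=0$. Then there is a smooth $f$ with the following properties.*

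(a) *$C(p)$ is nonsingular for every $p\in I\setminus K$.*

(b) *On no neighbourhood of a point of $K$ does the coefficient of $\phi_0$ have a derivative with modulus of continuity $O(\omega)$.*

Take $\omega(t)=1/\log(1/t)$ for small $t$. Then (b) excludes a Hölder continuous first derivative near any point of $K$, and hence a third derivative at any point of $K$. The measure of $K$ can be as close as desired to that of $I$. If $I\subset(3,\infty)$, then $K$ is exactly the set of points of $I$ near which $\mathbf a_p$ is not $C^2$, and (i) shows that such a set has to be nowhere dense.

The proofs depend on three lemmas, in which (1) is treated as an equation for $f$. The first solves it for small right-hand sides, up to a finite-dimensional error. The second solves it approximately for all right-hand sides. The third combines the two.

Let $\mathcal E$ be the space of smooth maps $I\to R^n$, with uniform convergence of each derivative. Let $\Omega\supset I$ be a bounded open interval with $\bar\Omega\subset(1,\infty)$.

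**LEMMA 1.** *Let $G(p,q,h)\in R^n$ be smooth for $(p,q)$ near $\bar\Omega\times\bar\Omega$ and $h$ near $0\in R^n$. Suppose that $G(p,q,0)=0$ and that $\partial_hG(q,q,0)$ is nonsingular for $q\in\bar\Omega$. Put*

$$N(h)(p)=\int_\Omega|p-q|^{p-2}G(p,q,h(q))\,dq,\qquad p\in I.\tag{4}$$

*Then there is a finite-dimensional space $F\subset\mathcal E$ and, for each $e$ in a neighbourhood of $0$ in $\mathcal E$, a smooth function $h_e$ of compact support in $\Omega$, such that $e-N(h_e)\in F$. The function $h_e$ depends continuously on $e$ in the $C^1$ norm and vanishes when $e=0$.*

*Proof.* Let $\eta(q,v)$ be the local inverse of $h\mapsto G(q,q,h)$, with $\eta(q,0)=0$. Choose a smooth $\chi$ of compact support in $\Omega$, equal to $1$ near $I$, and seek $h$ in the form $h(q)=\eta(q,\chi(q)y(q))$ with $y$ small. The difference $G(p,q,\eta(q,v))-v$ vanishes both for $p=q$ and for $v=0$. Hence

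$$G(p,q,h)=\chi(q)\{y+(p-q)\Phi(p,q,y)\},$$

where $\Phi$ is smooth and $\Phi(p,q,0)=0$.

Regard $\bar\Omega$ as a proper arc of a circle $\mathbb T$. The frequencies of $\mathbb T$ will be denoted by $\xi$ and its Sobolev spaces by $H^s$. After multiplication by cutoff functions, which does not affect (4) for small $y$, the function $\Phi$ is smooth and compactly supported on $\mathbb T\times\mathbb T\times R^n$. Expand it as $\sum_\xi e^{i\xi p}\Phi_\xi(q,y)$. The coefficients, with all their derivatives, decrease faster than any power of $|\xi|$. Writing $\Phi_\xi[y](q)=\Phi_\xi(q,y(q))$ gives

$$N(h)=T_0y+\sum_\xi e^{i\xi p}\,T_1\Phi_\xi[y],\qquad T_ju(p)=\int_\Omega|p-q|^{p-2}(p-q)^j\chi(q)u(q)\,dq.\tag{5}$$

The $T_j$ are operators of variable order, of the kind considered in [10]. Let $\langle\xi\rangle\ge1$ be smooth, even, and equal to $|\xi|$ for $|\xi|\ge2$. An operator $u\mapsto\sum_\xi\sigma(p,\xi)\hat u(\xi)e^{i\xi p}$ is said to have order $m(p)$ if

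$$|\partial_\xi^\alpha\partial_p^\beta\sigma|\le c_{\alpha\beta}\langle\xi\rangle^{m(p)-\alpha+\beta/2}\qquad\text{on }\mathbb T\times R$$

for all $\alpha,\beta$. For constant orders, the following facts are part of the standard calculus of type $(1,\frac12)$ (see [5, 7], and [8] for the periodic form).

- An operator of order $m$ is bounded from $H^{s+m}$ to $H^s$.
- If $\sigma,\tilde\sigma$ have orders $m,\tilde m$, the symbol of the product of their operators differs from $\sum_{\alpha<k}(-i)^\alpha\partial_\xi^\alpha\sigma\,\partial_p^\alpha\tilde\sigma/\alpha!$ by one of order $m+\tilde m-k/2$.
- Each bound in these two statements depends linearly on finitely many of the constants $c_{\alpha\beta}$ of each symbol.
- The identity plus an operator of order $-\frac12$ has an inverse of order $0$, modulo smoothing operators.

Applying the product formula with $\max m$, $\max\tilde m$ and sufficiently many terms shows that it holds for variable orders also.

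Choose a smooth positive $\mu$ on $\mathbb T$ with $\mu(p)=p-1$ on $I$. Let $P_0$ and $P_1$ have the symbols $\sigma=\langle\xi\rangle^{-\mu(p)}$ and $i\partial_\xi\sigma$, of orders $-\mu$ and $-\mu-1$. The operator with symbol $1/\sigma$ inverts $P_0$ on either side, up to an error of order $-\frac12$. There is therefore an operator $Q$ of order $\mu$ such that $QP_0-1$ and $P_0Q-1$ are smoothing. After averaging with its conjugate, $Q$ preserves real functions, as do $P_0$ and $P_1$.

For $\xi\neq0$ the Fourier transform of $|t|^{p-2}$ is $\kappa(p)|\xi|^{1-p}$, where

$$\kappa(p)=2\Gamma(p-1)\sin(\pi p/2).$$

The function $t^j|t|^{p-2}(1-\chi(p-t))$ vanishes near $t=0$, uniformly for $p\in I$. It and each of its $p$-derivatives have integrable $t$-derivatives of all sufficiently high orders. Integration by parts therefore shows that $(T_j-\kappa P_j)e^{i\xi q}$ decreases faster than any power of $|\xi|$ in $C^\infty(I)$. Consequently

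$$T_j=\kappa P_j+S_j\qquad\text{on }I,\tag{6}$$

where $S_j$ is continuous from $H^2$ to $C^\infty(I)$.

The zeros of $\kappa$ in $I$ are the even integers, and they are simple. Given $e\in\mathcal E$, subtract the polynomial interpolating $e$ at these zeros, divide by $\kappa$, and extend the result to $\mathbb T$ by a continuous linear extension operator for smooth functions [9]. This defines a continuous linear map $\Lambda:\mathcal E\to C^\infty(\mathbb T,R^n)$ such that $e-\kappa\Lambda e$ lies in a fixed finite-dimensional space $F_0\subset\mathcal E$. Put

$$U(y)=P_0y+\sum_\xi e^{i\xi p}P_1\Phi_\xi[y]+\Lambda\Big(S_0y+\sum_\xi e^{i\xi p}S_1\Phi_\xi[y]\Big).$$

By (5) and (6), on $I$,

$$N(h)-\kappa U(y)\in F_0.\tag{7}$$

The operator $Qe^{i\xi p}P_1$ has the constant order $-1$, and its norm from $H^s$ to $H^{s+1}$ grows at most polynomially in $\xi$. For each integer $s\ge2$, the map $y\mapsto\Phi_\xi[y]$ is $C^1$ on $H^s$. On bounded sets this map and its derivative decrease rapidly in $\xi$. It follows that

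$$QU(y)=y+L(y),$$

where $L(0)=0$ and $L$ is a $C^1$ map from $H^s$ to $H^{s+1}$ for every integer $s\ge2$.

In particular $L'(0)$ is compact on $H^2$. The range of $1+L'(0)$ is thus closed and has a finite-dimensional complement $F_1$, which can be chosen to consist of smooth functions. The map $(y,z)\mapsto y+L(y)-z$ from $H^2\times F_1$ to $H^2$ has surjective derivative at the origin. By the implicit function theorem, the equation

$$y+L(y)=Q\Lambda e+z\tag{8}$$

has, for $e$ near $0$, a solution $(y,z)$ which is continuous in $e$ and vanishes at $e=0$. The right side of (8) is smooth and $L$ gains one derivative, so $y$ is smooth by induction. Let $h_e$ be the corresponding $h$. Since $H^2\subset C^1$, it has the stated continuity.

Finally, (8) shows that $U(y)-\Lambda e$ belongs to $F_2=\{u\in H^2:Qu\in F_1\}$. Because $P_0Q-1$ is smoothing, $F_2$ is finite-dimensional and consists of smooth functions. By (7), the lemma holds with $F=F_0+\kappa F_2|_I$.

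In the next two lemmas $\boldsymbol\gamma\in\mathcal E$ is fixed, and for a set $D$ of values of $x$,

$$c(p,x)=\boldsymbol\gamma(p)\cdot\boldsymbol\phi(x),\qquad\Psi_D(f)(p)=\int_Dw_p\big(f(x)-c(p,x)\big)\boldsymbol\phi(x)\,dx.\tag{9}$$

**LEMMA 2.** *Let $D$ be the union of disjoint closed intervals $J_j^+,J_j^-$, $j=1,\dots,n$. Suppose that the vectors $\mathbf v_j^\pm=\pm\int_{J_j^\pm}\boldsymbol\phi\,dx$ satisfy*

$$\max_{j,\pm}\ \mathbf b\cdot\mathbf v_j^\pm>0\qquad\text{for every }\mathbf b\ne0.\tag{10}$$

*Let $f_*$ be smooth on $D$, with $\pm(f_*-c)>0$ on $I\times J_j^\pm$. Let $\mathcal C$ be the set of smooth functions on $D$ which satisfy the same inequalities and agree with $f_*$ near the end points of the intervals. Then for every simplex $\Delta\subset\mathcal E$ and every neighbourhood $\mathcal V$ of $0$ in $\mathcal E$, there are functions $f_z\in\mathcal C$, $z\in\Delta$, such that $z-\Psi_D(f_z)$ lies in $\mathcal V$ and is continuous in $z$.*

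*Proof.* The first step is the familiar device of rapid alternation. Let $f_0,\dots,f_d\in\mathcal C$, and let $\lambda_0,\dots,\lambda_d\ge0$ have sum $1$. Divide $[0,1)$ into consecutive intervals of lengths $\lambda_i$. Extend their indicator functions periodically, and convolve them with a nonnegative smooth kernel of integral $1$ and width $\delta$. This gives a smooth partition of unity $\theta_{\lambda,i}$ which is continuous in $\lambda$ in the uniform norm. The function

$$f^\lambda(x)=\sum_i\theta_{\lambda,i}(x/\delta)f_i(x)$$

belongs to $\mathcal C$, and its $i$th weight equals $1$ on a fraction $\lambda_i+O(\delta)$ of each period.

The errors $f^\lambda-c$ are bounded, and bounded away from zero. The integrand in (9) is therefore a uniformly continuous $\mathcal E$-valued function of $(x,f(x))$ on the set concerned. Hence $\Psi_D(f^\lambda)$ is continuous in $\lambda$, and tends to $\sum\lambda_i\Psi_D(f_i)$ uniformly in $\lambda$ as $\delta\to0$. This shows that the closure of $\Psi_D(\mathcal C)$ is convex. It also proves the lemma, on approximating the vertices of $\Delta$, provided that this closure is the whole of $\mathcal E$.

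Suppose that it is not. By the Hahn–Banach theorem, some nonzero vector $\mathbf u$ of distributions supported in $I$ is bounded above on $\Psi_D(\mathcal C)$. Let $p^*>1$ be the largest point of its support, and let $\mathbf m(t)$ have the components $u_i(e^{t(p-1)})$.

For large $t$, let $f\in\mathcal C$ tend boundedly to the constant $\pm e^t$ inside one interval $J_j^\pm$, remaining between $f_*$ and this constant, with $f=f_*$ on the other intervals. Now

$$(e^t\mp c(p,x))^{p-1}=e^{t(p-1)}+e^{t(p-2)}\rho(p,x,t),$$

where each $p$-derivative of $\rho$ is bounded as $t\to\infty$. Since $\mathbf u$ has finite order and is supported in $p\le p^*$, the last term contributes $O(e^{t(p^*-3/2)})$. Thus

$$\mathbf v_j^\pm\cdot\mathbf m(t)\le\text{const}\cdot e^{\beta t},\qquad\beta=\max(0,p^*-\tfrac32),$$

and (10) gives $|\mathbf m(t)|=O(e^{\beta t})$.

For a sufficiently large $k$, the function $(1+t)^{-k}e^{-\beta t}\mathbf m(t)$ is then bounded on the positive real axis and on the imaginary axis. It is of exponential type in $\operatorname{Re}t\ge0$, so it is bounded there by the Phragmén–Lindelöf principle, applied in each quadrant. By the Paley–Wiener–Schwartz theorem, $\mathbf u$ is supported in $p\le1+\beta$. As $1+\beta<p^*$, this is a contradiction.

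**LEMMA 3.** *Let $\phi_1,\dots,\phi_n$ be smooth and linearly independent on a compact interval $J$, with $\partial_pc>0$ on $I\times J$. Let $c_0$ be a constant less than the minimum of $c$ on $I\times J$. Then for every $g\in\mathcal E$ there is a smooth $f$ on $J$, equal to $c_0$ near the end points, such that $\Psi_J(f)=g$.*

*Proof.* The vectors $\mathbf b$ with $\mathbf b\cdot\boldsymbol\phi>0$ on $J$ form an open convex set. Extend $\boldsymbol\gamma$ smoothly to $R$ with $\boldsymbol\gamma'$ in a compact subset of it. Then $c(\cdot,x)$ is an increasing diffeomorphism of $R$, and

$$c(q,x)-c(p,x)=(q-p)\,\nu(p,q,x)\tag{11}$$

with $\nu$ smooth and positive.

Choose interior points $x_1,\dots,x_n$ of $J$ at which the vectors $\boldsymbol\phi(x_j)$ are independent. For small $\varepsilon>0$ put $E_j=x_j+\varepsilon\bar\Omega$. Take short closed intervals $J_j^-$ just to the left of $E_j$ and $J_j^+$ just to its right. These $3n$ intervals can be made disjoint and interior to $J$. They can also be made so close to the respective points $x_j$ that (10) holds and that the vectors $\boldsymbol\phi(x_j+\varepsilon q)$ are independent for each $q\in\bar\Omega$.

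Define $f_*(x)=c(\tau(x),x)$, where the smooth function $\tau$ is chosen as follows. Near the ends of $J$ it is determined by $f_*=c_0$, and so lies below $I$. It remains below $I$ on $J_j^-$, rises through $I$ according to $\tau(x_j+\varepsilon q)=q$ for $q\in\bar\Omega$, and lies above $I$ on $J_j^+$. It then descends through $I$ with nonzero slope before the next group of intervals, or before the end of $J$. Thus $\tau$ has no critical value in $I$.

By (11), a partition of unity, and the substitution $t=\tau(x)-p$ near $\tau^{-1}(I)$, the function $\Psi_J(f_*)$ is a smooth function plus finitely many integrals $\int w_p(t)\mathbf b(p,t)\,dt$, with $\mathbf b$ smooth and of compact support in $t$. Hence $\Psi_J(f_*)\in\mathcal E$.

Now let $h$ be smooth, of compact support in $\Omega$, and small in the $C^1$ norm. Then $X_j(q)=x_j+\varepsilon q+h_j(q)$ is a diffeomorphism of $\bar\Omega$ onto $E_j$. The function $f_*$ may be replaced on each $E_j$ by the function defined by

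$$f(X_j(q))=c(q,X_j(q)),\tag{12}$$

and this replacement preserves smoothness on $J$. With $A(p,q,x)=\nu(p,q,x)^{p-1}\boldsymbol\phi(x)$, the contribution of $E_j$ to $\Psi_J$ becomes

$$\int_\Omega w_p(q-p)A(p,q,X_j(q))X_j'(q)\,dq.$$

Put

$$W(p,q,h)=\sum_j\int_{x_j+\varepsilon q}^{x_j+\varepsilon q+h_j}A(p,q,x)\,dx,$$

and define $W_1$ in the same way with $\partial_qA$ in place of $A$. The change in $\Psi_J$ caused by (12) is

$$\int_\Omega w_p(q-p)\Big\{\frac d{dq}W(p,q,h(q))-W_1(p,q,h(q))\Big\}dq.$$

Integration by parts turns this into the expression $N(h)$ of (4), with $G=-(p-1)W-(q-p)W_1$. The columns of $\partial_hG(q,q,0)$ are nonzero multiples of the vectors $\boldsymbol\phi(x_j+\varepsilon q)$, so Lemma 1 applies. The map $\zeta(e)=e-N(h_e)$ takes its values in $F$, is continuous, and vanishes at $0$.

Enlarging $F$ if necessary, assume that $F\neq\{0\}$. Let $\Delta\subset F$ be a simplex which is a neighbourhood of $0$ in $F$. Choose a neighbourhood $\mathcal V$ of $0$ in $\mathcal E$ on which $h_e$ is defined, is small enough for (12), and satisfies $\zeta(e)\in\Delta$. Apply Lemma 2 to the translate of $\Delta$ by $g-\Psi_J(f_*)+\Psi_D(f_*)$, and extend the resulting functions by $f_*$ outside $D$. This gives smooth functions $f_z$, $z\in\Delta$, for which

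$$e_z=g+z-\Psi_J(f_z)$$

lies in $\mathcal V$ and is continuous in $z$. Modify $f_z$ on the intervals $E_j$ by (12), with $h=h_{e_z}$. The resulting function $f$ satisfies

$$\Psi_J(f)=\Psi_J(f_z)+N(h_{e_z})=g+z-\zeta(e_z).$$

By Brouwer's theorem, the map $z\mapsto\zeta(e_z)$ of $\Delta$ into itself has a fixed point, and for that $z$, $\Psi_J(f)=g$.

## Proof of the Main Theorem

By changing the signs of $\boldsymbol\gamma$ and $f$ if necessary, the quantity in (3) may be taken to be positive. Then $\partial_pc>0$ on $I\times J$ for some closed subinterval $J$ of $B$. Choose a constant $c_0$ less than the minimum of $c$ on $I\times B$, and put $f=c_0$ outside $J$. The function $g=-\Psi_{B\setminus J}(c_0)$ belongs to $\mathcal E$. By Lemma 3, $f$ can be continued smoothly across $J$ so that $\Psi_B(f)=0$. This is Eq. (1) with $\mathbf a=\boldsymbol\gamma(p)$, so $\mathbf a_p=\boldsymbol\gamma(p)$ on $I$.

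For the corollary, let all the components of $\boldsymbol\gamma$ except the $i$th be given. Choose $x_0$ with $\phi_i(x_0)\ne0$ and put $\gamma_i(p)=Mp$. Condition (3) holds when $M$ is large.

To see that the last parameter is not free, let $\boldsymbol\gamma$ be a nonconstant smooth curve with all its derivatives zero at some $p_0\in I$. Suppose that $\mathbf a_p=\boldsymbol\gamma(p)$ on $I$ for a continuous $f$. With $\delta=\min(1,\min I-1)$,

$$\boldsymbol\psi(\mathbf a_{p_0},p)=\boldsymbol\psi(\mathbf a_{p_0},p)-\boldsymbol\psi(\mathbf a_p,p)=O(|\boldsymbol\gamma(p)-\boldsymbol\gamma(p_0)|^\delta).$$

The left side is analytic for $p>1$ and vanishes to infinite order at $p_0$, so it vanishes identically. Hence $\mathbf a_p=\mathbf a_{p_0}$ for all $p$, a contradiction. Q.E.D.

## Proof of Theorem 2

(i) For $p>2$, the null space $Z_p$ of $C(p)$ consists of those $\mathbf b$ for which $\mathbf b\cdot\boldsymbol\phi$ vanishes wherever $r_p\ne0$. Given $p_0$, finitely many points at which $r_{p_0}\ne0$ suffice to determine $Z_{p_0}$. At these points $r_p\neq0$ for $p$ near $p_0$, and so $Z_p\subset Z_{p_0}$. In any open interval, choose $p_0$ with $\dim Z_{p_0}$ least. Then $Z_p=Z_{p_0}$ for $p$ near $p_0$.

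For such $p$, the error $r_p$ vanishes on the fixed set

$$S=\{x:\mathbf b\cdot\boldsymbol\phi(x)\ne0\text{ for some }\mathbf b\in Z_{p_0}\}.$$

Thus $\mathbf a_p-\mathbf a_{p_0}$ lies in $V=\{\mathbf b:\mathbf b\cdot\boldsymbol\phi=0\text{ on }S\}$. Linear independence gives $V\cap Z_{p_0}=\{0\}$, so $C(p)$ is positive definite on $V$. The assertion follows from the implicit function theorem, applied to the minimization over $\mathbf a_{p_0}+V$.

(ii) A property of linear splines is needed first. Let $\Theta_p(u,v)$ be the value of $s$ which minimizes $\int_{-1}^1|u\phi_{-1}+s\phi_0+v\phi_1|^pdx$. It is continuous in $(p,u,v)$, and $\Theta_p(tu,tv)=t\Theta_p(u,v)$ for real $t$. It is determined by

$$\rho(s,u)+\rho(s,v)=0,\qquad\rho(s,u)=\int_0^1w_p\big(s(1-x)+ux\big)(1-x)\,dx.$$

For $p>2$ the function $\Theta_p$ is not linear. Indeed $\Theta_p(1,-1)=0$, and

$$\partial_s\rho(0,\pm1)=\frac2{p(p+1)},\qquad\partial_u\rho(0,\pm1)=\frac{p-1}{p(p+1)}.$$

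Both partial derivatives of $\Theta_p$ at $(1,-1)$ therefore equal $-(p-1)/4$. Linearity would give $\rho(-\lambda,1)=0$ with $\lambda=(p-1)/2$, which on evaluating the integral becomes

$$\lambda^p(p+1+p\lambda)=1.$$

This holds at $p=2$. Both factors on the left increase strictly for $p\ge2$, so it fails for $p>2$.

To construct $f$, choose distinct interior points $p_k$ of $I$, outside $K$, whose set of limit points is $K$. Choose smooth functions $\chi_k\ge0$ with disjoint supports in $I\setminus K$, each equal to $1$ on a closed interval $I_k$ centred at $p_k$. Take $s_k>0$ so small that $s_k\chi_k$ and $s_k(p-p_k)\chi_k$ have $C^k$ norms at most $2^{-k}$. Then take $d_k\in(0,1)$ so small that

$$[p_k-kd_k,\,p_k+kd_k]\subset I_k,\qquad\omega(kd_k)\le s_k/k.\tag{13}$$

Let $\chi_*\ge0$ be smooth and vanish exactly on the closed set $K\cup\bigcup_kI_k$. The functions

$$g_-(p)=\sum_ks_k(p-p_k)\chi_k(p),\qquad g_+(p)=\chi_*(p)+\sum_ks_kd_k\chi_k(p)$$

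are smooth and vanish on $K$, and $g_+>0$ on $I\setminus K$.

Put $f=0$ on $[-\frac32,\frac32]$. Apply Lemma 3 on $J=[\frac32,2]$ to the pair $(\phi_1,\phi_2)$, with $c(p,x)=p\phi_2(x)$ and $c_0=0$. The contribution of $[1,\frac32]$ to (9) is $-p^{p-1}\int_1^{3/2}(x-1)^{p-1}(\phi_1,\phi_2)\,dx$, which is smooth in $p$. Hence $f$ can be continued smoothly so that

$$\int_1^2w_p(f-p\phi_2)\,(\phi_1,\phi_2)\,dx=(g_+(p),0),\qquad p\in I.\tag{14}$$

Make the reflected construction on $[-2,-1]$, with $g_-$ in place of $g_+$. For $\boldsymbol\gamma(p)=(p,0,0,0,p)$ it follows that

$$\boldsymbol\psi(\boldsymbol\gamma(p),p)=(0,g_-(p),0,g_+(p),0).$$

Write $\mathbf b(p)=\mathbf a_p-\boldsymbol\gamma(p)$. Then $\mathbf b=0$ on $K$. Since $f=0$ on $[-1,1]$, the coefficient of $\phi_0$ is

$$b_0=\Theta_p(b_{-1},b_1).\tag{15}$$

To prove (a), let $p\in I\setminus K$. If $b_{-1}=b_1=0$, then $b_0=0$. The equation $\psi_2=0$ is strictly monotone in $b_2$, so (14) gives $b_2=0$. The equation $\psi_1=0$ then gives $g_+(p)=0$, which is false. Thus $r_p$ is not identically zero on $[-1,1]$.

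Nor is $r_p$ identically zero on $[1,2]$. Otherwise $f$ would be linear there, and hence zero, contrary to the second component of (14). The same applies to $[-2,-1]$. A spline which vanishes wherever $r_p\ne0$ must therefore vanish on both outer knot intervals and on at least one inner knot interval. It is then zero at all five knots, which proves (a).

To prove (b), fix $p_0\in K$ and let $k\to\infty$ along a subsequence for which $p_k\to p_0$. For fixed real $t$ put $p=p_k+d_kt$. Then $\mathbf b(p)\to0$, and for large $k$, (13) gives $(g_-(p),g_+(p))=s_kd_k(t,1)$. The matrix

$$C^+=\Big(\int_1^2|r_{p_0}|^{p_0-2}\phi_i\phi_j\,dx\Big)_{i,j=1,2}$$

is positive definite, because $r_{p_0}\ne0$ on $(1,\frac32)$. The interval $[0,1]$ contributes $O(|\mathbf b|^{p-1})=o(|\mathbf b|)$ to $\psi_1(\mathbf a_p,p)$. By (14), the equations $\psi_1=\psi_2=0$ thus take the form

$$(p_0-1)\,C^+\binom{b_1}{b_2}=\binom{g_+}{0}+o(|\mathbf b|).$$

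Similar equations, with a positive definite matrix $C^-$, hold for $(b_{-1},b_{-2})$. By (15), $b_0=O(|b_{-1}|+|b_1|)$. It follows that $|\mathbf b|=O(s_kd_k)$, and that

$$b_{\pm1}=A_\pm g_\pm+o(s_kd_k),\qquad A_\pm=\frac{[(C^\pm)^{-1}]_{11}}{p_0-1}>0.$$

Using (15) again,

$$y_k(t):=\frac{b_0(p_k+d_kt)}{s_kd_k}\longrightarrow\Theta_{p_0}(A_-t,A_+)\qquad\text{for every real }t.\tag{16}$$

Suppose that $b_0$ had a derivative with modulus of continuity $O(\omega)$ near $p_0$. By (13),

$$|y_k'(t)-y_k'(0)|=O\big(\omega(kd_k)/s_k\big)=O(1/k)$$

uniformly for $|t|\le k$, so the limit in (16) would be an affine function of $t$. By homogeneity and continuity $\Theta_{p_0}$ would then be linear, which has been shown to be false. Q.E.D.

*Note.* In this example $r_p$ vanishes on $[-1,1]$ for $p\in K$, so $C(p)$ is singular there. The failure of Lemma 1 of [3], which is attributed there to M. J. D. Powell in the discrete case, thus occurs on an interval as well.
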